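\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{\bf Reflected stochastic recursive control problems with jumps and non-monotone drivers: two-sided dynamic programming and a coupled HJB system}
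\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies controlled jump diffusions whose cost is given by a scalar reflected backward stochastic differential equation. The driver is Lipschitz in the jump component for the $L^2(\nu)$ norm and satisfies no monotonicity condition. Bellman's principle and the usual Hamilton--Jacobi--Bellman equation can then be false, and we determine what replaces them. We work under Lipschitz and continuity assumptions, with an arbitrary L\'evy measure $\nu$ and a controlled, possibly degenerate diffusion. The minimal and the maximal cost are shown to satisfy a joint dynamic programming principle. Among ordered pairs of continuous functions which are Lipschitz in the state, they form the unique viscosity solution of an explicit system of two integro-differential obstacle problems. Nearly optimal controls need to remember only the sampled state and one bit, which says whether the cost is currently being minimized or maximized. Among drivers independent of the state and the control, we characterize those for which the classical principle holds for all controlled systems. A verification theorem is given for classical solutions of the system.
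\end{abstract}

\noindent{\bf Keywords.} RBSDE with jumps; non-monotone driver; dynamic programming principle; time inconsistency; obstacle problem; viscosity solution; stochastic verification theorem.

\medskip
\noindent{\bf AMS Mathematics subject classification.} 93E20; 60H10; 49L25; 35R09.

\section{Introduction}

Backward stochastic differential equations (BSDEs) have served as cost functionals since Peng \cite{P92} extended dynamic programming to them. Reflected BSDEs (RBSDEs), introduced by El Karoui et al.\ \cite{EKPPQ}, add a constraint on the cost, and Wu and Yu \cite{WY} connected the resulting control problems with obstacle problems of Hamilton--Jacobi--Bellman (HJB) type. This theory rests on the comparison theorem: a smaller cost tomorrow gives a smaller cost today.

For Brownian noise, every scalar equation with a Lipschitz driver has this property. With jumps it can fail, as Barles, Buckdahn and Pardoux \cite{BBP} observed. They imposed a monotonicity condition on the jump component, which was later weakened in \cite{Ro,GS}. A condition of this kind underlies the dynamic programming results of Li and Peng \cite{LP}, Buckdahn, Hu and Li \cite{BHL}, and Dumitrescu, Quenez and Sulem \cite{DQS}. In the work of Liu and Wei \cite{LW} on reflected problems, which is our starting point, it is Condition (C): the driver is a non-decreasing function of $\int_E l\,v\,\dd\nu$, with $l\ge0$. Simple drivers are excluded by all these conditions. One is the standard deviation penalty $K\|v\|_{L^2(\nu)}$, as soon as some set has $\nu$-measure in $(0,K^2)$.

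For semilinear equations, Hamad\`ene and Morlais \cite{HM} showed that monotonicity can be dropped without changing the associated partial integro-differential equation (PIDE); see also \cite{HSW}. One might expect the same for control problems, but this is false. Take a standard Poisson process, the driver $u-2v$ with $u\in[-1,1]$, and zero terminal cost. The HJB equation has the smooth solution $-(T-t)$, whereas the minimal cost is $-\frac12(e^{2(T-t)}-1)$ (Example \ref{ex}). We therefore ask which principle and which equation govern the value function. The main contributions are the following.

The first is a two-sided dynamic programming principle (DPP). Let $W^-$ be the minimal cost, $W^+$ the maximal cost, and $G$ the backward semigroup. Under the Lipschitz and continuity assumptions (H$_1$), (H$_2$) below, Theorem \ref{DPP} states that
\[
W^-(t,x)=\inf_{u,\,\iota}G^{t,x;u}_{t,s}\big[W^{\iota}(s,X_s)\big],\qquad
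W^+(t,x)=\sup_{u,\,\iota}G^{t,x;u}_{t,s}\big[W^{\iota}(s,X_s)\big],
\]
where $\iota$ is a random sign known at time $s$. Thus a minimizing controller may have to commit to maximizing the cost on some events. As a consequence, one bit of memory suffices for near optimality (Theorem \ref{bit}).

The second, and the main one, is the equation. Theorem \ref{main} identifies $(W^-,W^+)$ as the unique viscosity solution of two coupled obstacle problems, among ordered pairs of continuous functions that are Lipschitz in $x$. In the equation for $W^-$, the driver $f(v)$ is replaced by
\[
\inf\Big\{f(v+w)+\int_E w\,\dd\nu\ :\ 0\le w(e)\le (W^+-W^-)\big(t,x+\gamma(e)\big)\Big\},
\]
where $\gamma(e)$ is the jump of the state. The system obeys a comparison principle even when the BSDE does not (Theorem \ref{comp}). Neither finiteness of $\nu$ nor ellipticity is needed. The value function has an infinitesimal description for every L\'evy measure because a gain of size $K\|w\|_{L^2}$ is paid for by $\|w\|_{L^1}$; see \eqref{key}.

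The third is a description of when the coupling matters. For drivers independent of the state and the control, Theorem \ref{iff} gives a necessary and sufficient condition for the classical DPP to hold for all controlled systems. When the system has a classical solution, the extrema are attained by switching rules, and the closed-loop equation is solvable, Theorem \ref{ver} produces an optimal control.

Several ideas have predecessors. Iwamoto \cite{Iw} used joint recursions for a maximum and a minimum in non-monotone discrete-time problems. Abreu, Pearce and Stacchetti \cite{APS} propagated sets of continuation values in repeated games and reduced them to extreme points. For multidimensional Brownian BSDEs without comparison, Karnam, Ma and Zhang \cite{KMZ} add the backward variable to the state, and \.I\c{s}eri and Zhang \cite{IZ} develop set-valued HJB equations. Doubling a non-monotone system is classical for differential inequalities \cite{Wa}. To our knowledge, the system obtained here is new, also for finite $\nu$ and without an obstacle.

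Section 2 collects the facts on RBSDEs which survive without comparison. Section 3 contains the DPP and the characterization of $(W^-,W^+)$. Section 4 treats the classical DPP and the memory of controls, and Section 5 the verification theorem.

\section{Preliminaries}

Let $(\Omega,\cF,\PP)$ carry a $d$-dimensional Brownian motion $B$, $d\ge1$, and an independent Poisson random measure $N$ on $[0,T]\times E$, where $E=\R^{d'}\setminus\{0\}$. The compensator of $N$ is $\dd t\,\nu(\dd e)$, with $\int_E(1\wedge|e|^2)\,\nu(\dd e)<\infty$, and $\tilde N$ is the compensated measure. We denote by $\mathbb F^t=(\cF^t_s)_{s\ge t}$ the augmented filtration generated by the increments of $B$ and $N$ after time $t$. Once $t$ is fixed, $\E_\vt$ is the conditional expectation given $\cF^t_\vt$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$ and put $E_\delta=\{e\in E:|e|<\delta\}$.

\subsection{Reflected backward stochastic differential equations with jumps}

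On an interval $[t,s]$, consider
\begin{equation}\label{rbsde}
\left\{\begin{aligned}
&\dd Y_r=-g(r,Y_r,Z_r,V_r)\,\dd r+\dd A_r+Z_r\,\dd B_r+\int_EV_r(e)\,\tilde N(\dd r,\dd e),\qquad Y_s=\xi,\\
&Y\le S,\qquad \int_t^s(S_r-Y_r)\,\dd A_r=0.
\end{aligned}\right.
\end{equation}
We make the following assumption on $(g,\xi,S)$.
\begin{description}
\item[(A)] The driver $g$ is predictable and $K$-Lipschitz in each of $y\in\R$, $z\in\R^d$, $v\in L^2(\nu)$, and $g(\cdot,0,0,0)$ is square integrable. The obstacle $S$ is adapted and c\`adl\`ag, its jumps are totally inaccessible, and $\E\sup_r|S_r|^2<\infty$. Finally, $\xi\in L^2(\cF^t_s)$ and $\xi\le S_s$.
\end{description}
Under (A), equation \eqref{rbsde} has a unique solution such that $A$ is continuous and non-decreasing, $A_t=0$, and
\[
\E\Big[\sup_r|Y_r|^2+A_s^2+\int_t^s(|Z_r|^2+\|V_r\|^2)\,\dd r\Big]<\infty .
\]
This requires no monotonicity; see \cite{HO} and \cite[Theorem 3.3 of the arXiv version]{QS}.

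We shall use the usual linearization, with a density that may change sign. Let $Y'$ satisfy
\[
\dd Y'_r=-g'_r\,\dd r+\dd A'_r+Z'_r\,\dd B_r+\int_EV'_r(e)\,\tilde N(\dd r,\dd e),
\]
with $g'$ square integrable and $(Y',Z',V',A')$ in the same spaces as $(Y,Z,V,A)$. Put $D=Y-Y'$ and $\Delta_r=g(r,Y'_r,Z'_r,V'_r)-g'_r$. There are predictable processes with $|\alpha|,|\beta|,\|\theta\|\le K$ such that
\[
g(r,Y,Z,V)-g(r,Y',Z',V')=\alpha D+\langle\beta,Z-Z'\rangle+\int_E\theta\,(V-V')\,\dd\nu .
\]
Let $\dd\Gamma_r=\Gamma_{r-}\big(\alpha_r\dd r+\beta_r\dd B_r+\int_E\theta_r(e)\tilde N(\dd r,\dd e)\big)$, $\Gamma_t=1$. The inequalities of Doob and Gronwall give
\begin{equation}\label{Gam}
\E\sup_{t\le r\le s}|\Gamma_r-1|^2\le C(s-t),\qquad C=C(K,T).
\end{equation}
By It\^o's formula,
\begin{equation}\label{lin}
\Gamma D+\int_t^\cdot\Gamma\Delta\,\dd r-\int_t^\cdot\Gamma\,\dd(A-A')\quad\text{is a martingale with integrable supremum.}
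\end{equation}

\begin{lemma}\label{stab}
Let $Y,Y'$ solve \eqref{rbsde} with data $(g,\xi,S)$ and $(g',\xi',S')$ satisfying {\rm(A)}. For every stopping time $\vt$ with values in $[t,s]$,
\[
|Y_\vt-Y'_\vt|^2\le C\,\E_\vt\Big[|\xi-\xi'|^2+\sup_{\vt\le r\le s}|S_r-S'_r|^2+\Big(\int_\vt^s|(g-g')(r,Y'_r,Z'_r,V'_r)|\,\dd r\Big)^2\Big].
\]
\end{lemma}

\begin{proof}
Start $\Gamma$ from $1$ at time $\vt$, and let $\vt'=\inf\{r\ge\vt:|D_r|\le|S_r-S'_r|\}\wedge s$. Before $\vt'$, the equality $Y=S$ implies $D\ge S-S'$ and hence $D>0$. Likewise $Y'=S'$ implies $D<0$. Thus $\operatorname{sgn}(\Gamma D)\,\Gamma\,\dd(A-A')\ge0$ on $[\vt,\vt']$. By \eqref{lin} and the Meyer--Tanaka formula,
\[
|D_\vt|\le\E_\vt\Big[|\Gamma_{\vt'}D_{\vt'}|+\int_\vt^{\vt'}|\Gamma\Delta|\,\dd r\Big].
\]
Since $|D_{\vt'}|\le|\xi-\xi'|\vee|S_{\vt'}-S'_{\vt'}|$, the Cauchy--Schwarz inequality and the conditional form of \eqref{Gam} finish the proof.
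\end{proof}

\section{Reflected recursive control problems with non-monotone drivers}

\subsection{Formulation of the problem and dynamic programming}

Let $U$ be a compact metric space and $\cU_t$ the set of $U$-valued $\mathbb F^t$-predictable processes. For $u\in\cU_t$, the state $X=X^{t,x;u}$ solves
\begin{equation}\label{state}
\dd X_r=b(r,X_r,u_r)\,\dd r+\sigma(r,X_r,u_r)\,\dd B_r+\int_E\gamma(r,X_{r-},u_r,e)\,\tilde N(\dd r,\dd e),\qquad X_t=x\in\R^n .
\end{equation}
The following assumptions are in force throughout. We put $\ell(e)=K(1\wedge|e|)$.
\begin{description}
\item[(H$_1$)] The Borel functions $b,\sigma,\gamma$ are continuous in $(t,u)$. The functions $b,\sigma$ are $K$-Lipschitz in $x$, and
\[
|\gamma(t,0,u,e)|\le\ell(e),\qquad|\gamma(t,x,u,e)-\gamma(t,x',u,e)|\le\ell(e)|x-x'| .
\]
\item[(H$_2$)] The driver $f:[0,T]\times\R^n\times\R\times\R^d\times L^2(\nu)\times U\to\R$ is uniformly continuous on bounded sets and $K$-Lipschitz in each of $x,y,z,v$. The functions $h(t,x)$ and $\Phi(x)$ are continuous and $K$-Lipschitz in $x$, and $\Phi\le h(T,\cdot)$.
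\end{description}
Under (H$_1$), $X$ has finite moments of all orders and satisfies the usual estimates. Condition (H$_2$) covers the drivers
\begin{equation}\label{lform}
f(t,x,y,z,v,u)=f_0\Big(t,x,y,z,\int_E l\,v\,\dd\nu,u\Big),\qquad l\in L^2(\nu),
\end{equation}
of \cite{LW}, with no sign condition on $l$ and no monotonicity of $f_0$.

For $\eta\in L^2(\cF^t_s)$ with $\eta\le h(s,X_s)$, let $G^{t,x;u}_{r,s}[\eta]$, $r\in[t,s]$, be the first component of the solution of \eqref{rbsde} with
\[
g(r,y,z,v)=f(r,X_r,y,z,v,u_r),\qquad S_r=h(r,X_r),\qquad\xi=\eta .
\]
This is the reflected form of Peng's backward semigroup. We set $Y_r^{t,x;u}=G^{t,x;u}_{r,T}[\Phi(X_T)]$ and $J(t,x;u)=Y^{t,x;u}_t$, which is a real number.

\medskip\noindent
{\bf Problem (P)$_{t,x}$.} Minimize $J(t,x;u)$ over $u\in\cU_t$.

\medskip\noindent
Along with the value of this problem we consider the value of the opposite one:
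\[
W^-(t,x)=\inf_{u\in\cU_t}J(t,x;u),\qquad W^+(t,x)=\sup_{u\in\cU_t}J(t,x;u).
\]

\begin{lemma}\label{basic}
We have $W^-\le W^+\le h$. Both functions are Lipschitz and of linear growth in $x$, uniformly in $t$. For $u\in\cU_t$ and $s\in[t,T]$,
\begin{equation}\label{between}
W^-(s,X_s)\le Y^{t,x;u}_s\le W^+(s,X_s)\qquad\PP\text{-a.s.}
\end{equation}
\end{lemma}

\begin{proof}
The first claims follow from the definition and Lemma \ref{stab}. By that lemma and dominated convergence, $Y_s\in L^2$ depends continuously on $X_s\in L^2$ and on $u|_{(s,T]}$, the latter for convergence in measure. Pairs of the form $\sum_i\one_{\Omega_i}(x_i,u^i)$, with $(\Omega_i)$ a finite $\cF^t_s$-partition, $x_i\in\R^n$ and $u^i\in\cU_s$, are dense. For such a pair $Y_s=\sum_i\one_{\Omega_i}J(s,x_i;u^i)$, so \eqref{between} holds, and it passes to the limit.
\end{proof}

The same argument shows that $W^-$ is also the essential infimum over controls that may depend on the noise before time $t$, which is the definition used in \cite{LW}.

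Let $\mathcal I^{t,x;u}_s$ be the set of $\cF^t_s$-measurable $\eta$ with $W^-(s,X_s)\le\eta\le W^+(s,X_s)$. Over a short interval, the semigroup acts on this set almost as a conditional expectation.

\begin{lemma}\label{short}
For each $R$ there is a function $\omega_R$ with $\omega_R(0+)=0$ and the following property. For all $t,x,u,s$, all $\eta\in\mathcal I^{t,x;u}_s$ and all stopping times $\vt$ with $t\vee(s-\tau)\le\vt\le s$,
\[
\big|G^{t,x;u}_{\vt,s}[\eta]-\E_\vt\eta\big|\le\omega_R(\tau)\quad\text{on }\{|X_\vt|\le R\}.
\]
The left-hand side is always at most $C(1+|X_\vt|)$.
\end{lemma}

\begin{proof}
The martingale $Y'_r=\E_r\eta$ solves \eqref{rbsde} with driver $0$ and obstacle $S'=S\vee Y'$. Since $\eta\le S_s$, for $r\ge\vt$ we have $0\le S'_r-S_r\le\E_rO$, where
\[
O=\sup_{\vt\le r\le s}|S_s-S_r|\le2K\sup_{\vt\le r\le s}|X_r-X_\vt|+\sup_{|r-r'|\le\tau}|h(r,X_\vt)-h(r',X_\vt)| .
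\]
Also $\E_\vt\big(\int_\vt^s|f(r,X,Y',Z',V',u)|\,\dd r\big)^2\le C\tau(1+|X_\vt|^2)$. Apply Lemma \ref{stab} and Doob's inequality.
\end{proof}

\begin{theorem}[Two-sided DPP]\label{DPP}
Assume {\rm(H$_1$)} and {\rm(H$_2$)}. For $0\le t<s\le T$ and $x\in\R^n$,
\[
W^-(t,x)=\inf_{u\in\cU_t}\ \inf_{\eta\in\mathcal I^{t,x;u}_s}G^{t,x;u}_{t,s}[\eta]
=\inf_{u\in\cU_t}\ \inf_\iota\ G^{t,x;u}_{t,s}\big[W^\iota(s,X_s)\big],
\]
where $\iota$ runs over the $\cF^t_s$-measurable random variables with values in $\{-,+\}$. The same formulas with suprema give $W^+(t,x)$.
\end{theorem}

\begin{proof}
Let $\mathcal R_1$, $\mathcal R_2$, $\mathcal R_3$ be the sets of all the numbers $J(t,x;u)$, $G_{t,s}[\eta]$ and $G_{t,s}[W^\iota(s,X_s)]$, respectively. We show that they have the same closure. Since $J(t,x;u)=G_{t,s}[Y_s]$, \eqref{between} gives $\mathcal R_1\subset\mathcal R_2$.

Next, write $\eta\in\mathcal I_s^{t,x;u}$ as $(1-\lambda)W^-(s,X_s)+\lambda W^+(s,X_s)$, with $\lambda\in[0,1]$ random. For $r\in(t,s)$, let $\upsilon$ be a uniform variable on $[0,1]$ that is a function of $B_s-B_r$. Put $\iota=+$ if $\upsilon<\E_r\lambda$ and $\iota=-$ otherwise, and let $\eta^r=W^\iota(s,X_s)$. Then
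\[
\big|\E_r\eta^r-(1-\E_r\lambda)W^-(s,X_r)-(\E_r\lambda)W^+(s,X_r)\big|\le C\,\E_r|X_s-X_r| .
\]
As $\cF^t_{s-}=\cF^t_s$, both $\E_r\eta^r$ and $\E_r\eta$ tend to $\eta$ in $L^2$ when $r\uparrow s$. By Lemma \ref{short}, $G_{r,s}[\eta^r]-G_{r,s}[\eta]\to0$ in $L^2$. Lemma \ref{stab} on $[t,r]$ then gives $G_{t,s}[\eta^r]\to G_{t,s}[\eta]$. Hence $\mathcal R_2\subset\overline{\mathcal R_3}$.

Finally, fix $u$, $\iota$ and $\eps>0$. Partition $\R^n$ into countably many Borel sets $O_i$ of diameter at most $\eps$. Choose $x_i\in O_i$ and $u^{i,\pm}\in\cU_s$ with $|J(s,x_i;u^{i,\pm})-W^\pm(s,x_i)|\le\eps$. Use $u$ up to time $s$, and afterwards $u^{i,\pm}$ on $\{X_s\in O_i,\ \iota=\pm\}$. For this control $|Y_s-W^\iota(s,X_s)|\le C\eps$. By Lemma \ref{stab}, $\mathcal R_3\subset\overline{\mathcal R_1}$.
\end{proof}

Theorem \ref{DPP} and Lemma \ref{short} give $|W^\pm(t,x)-W^\pm(s,x)|\le\omega_{|x|}(s-t)+C(1+|x|)\sqrt{s-t}$. Thus $W^\pm$ are continuous, and almost surely \eqref{between} holds for all times at once. Evaluating it at the atoms of $N$, we obtain
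\begin{equation}\label{jump}
W^-(r,X_{r-}+\gamma)\le Y_{r-}+V_r(e)\le W^+(r,X_{r-}+\gamma)\qquad\dd\PP\,\dd r\,\nu(\dd e)\text{-a.e.},
\end{equation}
where $\gamma=\gamma(r,X_{r-},u_r,e)$.

\subsection{The coupled obstacle problems of HJB type}

For a bounded Borel function $m\ge0$ on $E$, define
\begin{equation}\label{fpm}
\begin{aligned}
f^-(t,x,y,z,v,m,u)&=\inf_{0\le w\le m}\Big\{f(t,x,y,z,v+w,u)+\int_Ew\,\dd\nu\Big\},\\
f^+(t,x,y,z,v,m,u)&=\sup_{0\le w\le m}\Big\{f(t,x,y,z,v-w,u)-\int_Ew\,\dd\nu\Big\},
\end{aligned}
\end{equation}
where $w\in L^1(\nu)$. These quantities are finite. Indeed, if $k\in L^1(\nu)$ and $0\le k\le c$ for a constant $c$, then
\begin{equation}\label{key}
K\|k\|-\int_Ek\,\dd\nu\le K\Big(c\int_Ek\,\dd\nu\Big)^{1/2}-\int_Ek\,\dd\nu\le\frac{K^2}{4}\,c .
\end{equation}

\begin{lemma}\label{fprop}
The function $f^-$ is $K$-Lipschitz in each of $x,y,z,v$. It is continuous in $(t,u)$, uniformly for bounded $x,y,z,\|v\|,\|m\|_\infty$. Moreover, with the other variables fixed,
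\begin{align}
f^-(v,m')&\le f^-(v,m)+\tfrac14K^2c+K\|(m-m'-c)^+\|&&\text{for constants }c\ge0,\label{F2}\\
f^-(v-k,m+k)&\le f^-(v,m)+\int_Ek\,\dd\nu&&\text{for bounded integrable }k\ge0.\label{F3}
\end{align}
\end{lemma}

\begin{proof}
The Lipschitz property is inherited from $f$. A competitor that does at least as well as $w=0$ has $\int w\,\dd\nu\le K\|w\|$, and hence $\|w\|\le K\|m\|_\infty$. The infimum may be restricted to this ball, so (H$_2$) gives the continuity. For \eqref{F2}, replace $w\le m$ by $w\wedge m'$. The difference $k=w-w\wedge m'$ is at most $(m-m')^+$. Apply \eqref{key} to $k\wedge c$ and the Lipschitz bound to $(k-c)^+$. For \eqref{F3}, replace $w$ by $w+k$.
\end{proof}

Let $\Theta$ be the set of pairs $P=(P^-,P^+)$ of continuous functions on $[0,T]\times\R^n$ which are Lipschitz in $x$, uniformly in $t$, and satisfy $P^-\le P^+$. With the coefficients evaluated at $(t,x,u)$, put
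\begin{align*}
&\cL^u\varphi=\langle b,\varphi_x\rangle+\tfrac12\tr(\sigma\sigma^\top\varphi_{xx}),&&\cJ^u\varphi(t,x)(e)=\varphi(t,x+\gamma(e))-\varphi(t,x),\\
&\cB^u\varphi=\int_E\big(\cJ^u\varphi-\langle\varphi_x,\gamma\rangle\big)\,\dd\nu,&&m^u_P(t,x)(e)=(P^+-P^-)(t,x+\gamma(e)),
\end{align*}
and
\[
\HH^\pm_\delta[P,\varphi](t,x,u)=\cL^u\varphi+\cB^u\varphi+\int_{E_\delta^c}\cJ^u(P^\pm-\varphi)\,\dd\nu+f^\pm\big(t,x,P^\pm,\sigma^\top\varphi_x,\cJ^uP^\pm,m^u_P,u\big).
\]
For smooth $P$ and $\varphi=P^\pm$ this does not depend on $\delta$ and is denoted by $\HH^\pm[P]$. The system is
\begin{equation}\label{HJB}
\left\{\begin{aligned}
&\max\Big\{W^--h,\ -\partial_tW^--\inf_{u\in U}\HH^-[W](t,x,u)\Big\}=0,\\
&\max\Big\{W^+-h,\ -\partial_tW^+-\sup_{u\in U}\HH^+[W](t,x,u)\Big\}=0,\\
&W^-(T,\cdot)=W^+(T,\cdot)=\Phi .
\end{aligned}\right.
\end{equation}

\begin{definition}\label{def}
Let $P\in\Theta$. The component $P^-$ is a \emph{subsolution} if, whenever $\varphi\in C_b^2([0,T]\times\R^n)$ and $P^--\varphi$ has a local maximum at $(t,x)\in(0,T)\times\R^n$,
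\[
\max\Big\{P^--h,\ -\varphi_t-\inf_{u\in U}\HH^-_\delta[P,\varphi]\Big\}\le0\quad\text{at }(t,x),\text{ for all small }\delta>0 .
\]
It is a \emph{supersolution} if the reverse inequality holds at local minima. For $P^+$ we use $\sup_u\HH^+_\delta[P,\varphi]$ instead. The pair is a \emph{viscosity solution} of \eqref{HJB} if both components have both properties and equal $\Phi$ at time $T$.
\end{definition}

As in \cite{HM}, the unknown itself appears in the jump argument of the driver. This argument belongs to $L^2(\nu)$ because $P^\pm$ are Lipschitz.

\begin{remark}\label{sym}
(i) Replacing $Y$, $P^\pm$ and $f$ by $-Y$, $-P^\mp$ and $-f(t,x,-y,-z,-v,u)$ exchanges the two Hamiltonians, up to sign. Arguments for one component therefore apply to the other, except where the obstacle is involved.

(ii) The map $(t,x,u)\mapsto\cJ^uP^\pm(t,x)\in L^2(\nu)$ is continuous by dominated convergence. Moreover, $m_P^u=(P^+-P^-)(t,x)+\cJ^u(P^+-P^-)$. By Lemma \ref{fprop}, $\HH^\pm_\delta[P,\varphi]$ is continuous in $(t,x,u)$.
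\end{remark}

We now check the four viscosity inequalities for $W=(W^-,W^+)\in\Theta$. The first lemma shows that each $w$ in \eqref{fpm} can be realized.

\begin{lemma}\label{outer}
$W^-$ is a subsolution and $W^+$ is a supersolution.
\end{lemma}

\begin{proof}
Let $W^--\varphi$ have a local maximum equal to $0$ at $(t,x)$. Fix $u\in U$ and an integrable $w$ with $0\le w\le m:=m_W^u(t,x)$. Let $I_\delta$ be the value at $(t,x)$ of
\[
\varphi_t+\cL^u\varphi+\cB^u\varphi+\int_{E^c_\delta}\cJ^u(W^--\varphi)\,\dd\nu+\int_Ew\,\dd\nu+f\big(t,x,\varphi,\sigma^\top\varphi_x,\cJ^uW^-+w,u\big).
\]
It is non-decreasing in $\delta$ on an interval $(0,\delta_0]$ that does not depend on $u$ or $w$. Since $W^-\le h$, it suffices to prove $\liminf_{\delta\to0}I_\delta\ge0$.

\emph{Step 1. A continuation value.} Fix small $\delta,\rho>0$, let $s=t+\tau$, and use the constant control $u$. Below, $o(\cdot)$ and $O(\cdot)$ refer to $\tau\to0$ with $\delta,\rho$ fixed. Let $\Omega_0,\Omega_1,\Omega_2$ be the events that $N$ has no atom, one atom, or at least two atoms in $(t,s]\times E^c_\delta$. On $\Omega_1$, call its mark $e_1$. With $0/0=0$, put
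\[
\eta=W^-(s,X_s)+\one_{\Omega_1}\frac{w(e_1)}{m(e_1)}\,(W^+-W^-)(s,X_s)\in\mathcal I_s^{t,x;u},\qquad Y_r=G^{t,x;u}_{r,s}[\eta].
\]
Write $\gamma_0(e)=\gamma(t,x,u,e)$. We compare $Y$ with
\[
Y'_r=\varphi(r,X_r)+\int_t^r\!\!\int_Ec(e)\,N(\dd r',\dd e),\qquad c=\big[(W^--\varphi)(t,x+\gamma_0)+w\big]\one_{E^c_\delta}.
\]
In the notation of \eqref{lin}, $A'=0$ and
\[
\Delta_r=(\varphi_t+\cL^u\varphi+\cB^u\varphi)(r,X_r)+\int_Ec\,\dd\nu+f\big(r,X_r,Y'_r,\sigma^\top\varphi_x,\cJ^u\varphi+c,u\big).
\]
We have $\Delta_r\to\Delta_t$ in $L^2$ as $r\downarrow t$. The numbers $\Delta_t$ and $I_\delta$ differ only through the restrictions of $w$ and $\cJ^u(W^--\varphi)$ to $E_\delta$, the latter inside $f$. Hence $\Delta_t-I_\delta\to0$ as $\delta\to0$.

\emph{Step 2. Stopping when the density changes sign.} Let
\[
\vt=\inf\{r\ge t:\Gamma_r\le0\text{ or }|X_r-x|\ge\rho\}\wedge s .
\]
By \eqref{Gam} and Chebyshev's inequality, $\PP(\vt<s)=O(\tau)$, and then $\E[|\Gamma_\vt|\one_{\{\vt<s\}}]=O(\tau)$. The variable $X_\vt$ is bounded. Lemma \ref{short} and the equation for $Y'$ give $|D_\vt-\E_\vt D_s|\le o(1)\one_{\{\vt<s\}}$, with a deterministic $o(1)$. By Theorem \ref{DPP}, $D_t\ge0$. Since $\int_t^\vt\Gamma\,\dd A\ge0$, \eqref{lin} yields
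\begin{equation}\label{step2}
0\le\E[\Gamma_\vt D_s]+\tau\Delta_t+o(\tau).
\end{equation}

\emph{Step 3. The terminal error.} Conditionally on $\Omega_1$, $X_s-x-\gamma_0(e_1)\to0$ in $L^2$. Hence $D_s\to0$ in the same sense, by the choice of $\eta$ and $c$. Moreover $\PP(\Omega_1)=O(\tau)$, $\PP(\Omega_2)=O(\tau^2)$, and $D_s$ is bounded in $L^8$. Thus $\E[D_s^2\one_{\Omega_0^c}]=o(\tau)$. Since $\E[\Gamma_\vt^2\one_{\Omega_0^c}]=O(\tau)$ by \eqref{Gam}, the event $\Omega_0^c$ contributes $o(\tau)$ to \eqref{step2}.

On $\Omega_0$, $X$ equals the solution $X^\delta$ of \eqref{state} with the jumps in $E_\delta^c$ deleted and their compensator kept. Kunita's inequality \cite[Theorem 4.4.23]{Ap} gives
\[
\E|X^\delta_s-x|^4\le C\kappa_\delta\tau+o(\tau),\qquad\kappa_\delta=\int_{E_\delta}\ell^4\,\dd\nu .
\]
Here and below $C$ does not depend on $\delta$ or $\rho$. On $\Omega_0$ we have $D_s=(W^--\varphi)(s,X_s^\delta)$. Let $\tau$ be small. If $|X_s^\delta-x|\le\rho$, then $-C\rho\le D_s\le0$, and therefore
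\[
\Gamma_\vt D_s\le C\rho\max\{-\Gamma_\vt,0\}\le C\rho\,|\Gamma_\vt-1|^2 .
\]
Otherwise $|D_s|\le C|X^\delta_s-x|$, and
\[
|\Gamma_\vt D_s|\le C\rho^{-3}|X_s^\delta-x|^4+C\rho^{-1}|\Gamma_\vt-1|\,|X^\delta_s-x|^2 .
\]
Insert these bounds in \eqref{step2}, use \eqref{Gam}, divide by $\tau$ and let $\tau\to0$. We get
\[
0\le\Delta_t+C\big(\rho+\rho^{-3}\kappa_\delta+\rho^{-1}\kappa_\delta^{1/2}\big).
\]
Letting $\delta\to0$ and then $\rho\to0$ proves the claim for $W^-$.

For $W^+$ we may assume $W^+(t,x)<h(t,x)$, and we use Remark \ref{sym}(i). The term $\int_t^\vt\Gamma\,\dd A$ now has the unfavorable sign, but it vanishes. Indeed, for $r<\vt$, Lemma \ref{short} gives $Y_r\le W^+(t,x)+C\rho+o(1)<h(r,X_r)$ when $\rho$ and $\tau$ are small.
\end{proof}

The second lemma shows that no control gains more than \eqref{fpm} allows.

\begin{lemma}\label{inner}
$W^-$ is a supersolution and $W^+$ is a subsolution.
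\end{lemma}

\begin{proof}
Let $\psi=W^--\varphi$ have a local minimum equal to $0$ at $(t,x)$, and let $W^-(t,x)<h(t,x)$. Choose a ball $\mathcal O$ containing all $x'$ and $x'+\gamma(r,x',u,e)$ with $|x'-x|\le1$. After lowering $\varphi$ away from $(t,x)$, we may assume $\psi\ge0$ on $[0,T]\times\mathcal O$. This does not change $\HH_\delta^-[W,\varphi](t,x,\cdot)$ for small $\delta$.

Suppose that $\varphi_t+\inf_u\HH_\delta^-[W,\varphi]\ge3a>0$ at $(t,x)$ for some $\delta$. The inequality persists when $\delta$ decreases. We may therefore also assume that $K\|\one_{E_\delta}\cJ^u\psi(r,x')\|\le a/2$ for all $r,u$ and $|x'-x|\le1$. By Remark \ref{sym}(ii), for small $\rho\in(0,1)$,
\begin{equation}\label{near}
\varphi_t+\inf_u\HH_\delta^-[W,\varphi]\ge2a,\qquad\varphi+\rho<h\qquad\text{on }[t,t+\rho]\times\{|x'-x|\le\rho\}.
\end{equation}

Take any $u\in\cU_t$, with state $X$ and cost process $(Y,Z,V,A)$. Put
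\begin{gather*}
D_r=Y_r-\varphi(r,X_r),\qquad\zeta=Z-\sigma^\top\varphi_x,\qquad j=V-\cJ^u\varphi,\\
\vt=\inf\{r\ge t:D_r\ge\rho\text{ or }|X_r-x|\ge\rho\}\wedge(t+\rho).
\end{gather*}
On $[t,\vt]$ we have $D\ge0$, and $A$ is constant. Let $\Psi(y)=\rho(1-e^{-y/\rho})$ and $\chi(y)=y-\Psi(y)$. Then
\begin{equation}\label{chi}
\chi(y)\ge y-\rho,\qquad\chi(y)\ge\frac{(|y|\wedge\rho)^2}{3\rho},\qquad y\in\R .
\end{equation}
By It\^o's formula, the drift of $\Psi(D)$ before $\vt$ is $-e^{-D/\rho}\,\Xi$, where
\[
\Xi=\varphi_t+\cL^u\varphi+\cB^u\varphi+f(r,X,Y,Z,V,u)+\frac{|\zeta|^2}{2\rho}+\int_E\chi(j)\,\dd\nu .
\]
We claim that $\Xi\ge a$ if $\rho$ is small enough.

By \eqref{jump}, $\tilde w=Y_{r-}+V_r-W^-(r,X_{r-}+\gamma)$ satisfies $0\le\tilde w\le m_W^u$. Define
\[
w=(\tilde w-3\rho)^+,\qquad q=V-\cJ^uW^--w=\tilde w\wedge3\rho-\big(Y_{r-}-W^-(r,X_{r-})\big).
\]
Since $0\le Y_{r-}-W^-(r,X_{r-})\le D_{r-}\le\rho$, we have $|q|\le3\rho$. Also
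\[
j=\cJ^u\psi+w+q=\psi(r,X_{r-}+\gamma)+\tilde w-D_{r-} .
\]
Thus $j\ge w+2\rho$ wherever $w>0$. As $j\in L^2(\nu)$, the function $w$ is integrable, and it is a competitor in \eqref{fpm}.

On $E_\delta^c$, which has finite measure, we use $\chi(j)\ge\cJ^u\psi+w-4\rho$ and $|q|\le3\rho$. On $E_\delta$ we use
\[
\chi(j)\ge w+\frac{(|j|\wedge\rho)^2}{3\rho},\qquad|q|\le|\cJ^u\psi|+3(|j|\wedge\rho).
\]
These two bounds follow from \eqref{chi} and the formulas for $j$, by treating the cases $w>0$ and $w=0$ separately. Next,
\[
f(r,X,Y,Z,V,u)\ge f\big(r,X,W^-,\sigma^\top\varphi_x,\cJ^uW^-+w,u\big)-K\big(\rho+|\zeta|+\|q\|\big).
\]
By Young's inequality, the quadratic terms absorb $K|\zeta|$ and $3K\|\one_{E_\delta}(|j|\wedge\rho)\|$ at a cost of $C\rho$. Altogether,
\[
\Xi\ge\varphi_t+\HH^-_\delta[W,\varphi]-\frac a2-C_\delta\rho .
\]
The claim follows from \eqref{near}.

Choose $\tau_0\in(0,\rho]$ such that $\PP(\sup_{r\le t+\tau_0}|X_r-x|<\rho)\ge\frac12$ for all controls. On this event, $D_\vt\ge\rho$ or $\vt\ge t+\tau_0$. Therefore
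\[
J(t,x;u)-W^-(t,x)\ge\Psi(D_t)\ge\E\Big[\Psi(D_\vt)+\frac a3(\vt-t)\Big]\ge\frac12\min\Big\{\Psi(\rho),\frac{a\tau_0}3\Big\}.
\]
The right-hand side is positive and independent of $u$, which contradicts the definition of $W^-$.

For $W^+$, use Remark \ref{sym}(i) and $D=\varphi-Y$. The reflection now contributes $-\dd A$ to $\dd D$, which has the favorable sign. No strict inequality between $W^+$ and $h$ is needed, and $W^+\le h$ is already known.
\end{proof}

\begin{theorem}\label{main}
Assume {\rm(H$_1$)} and {\rm(H$_2$)}. Then $(W^-,W^+)$ is the unique viscosity solution of \eqref{HJB} in $\Theta$.
\end{theorem}

Existence is Lemmas \ref{outer} and \ref{inner}. Uniqueness follows from the next result, in which pairs are ordered by inclusion of intervals.

\begin{theorem}\label{comp}
Assume {\rm(H$_1$)} and {\rm(H$_2$)}, and let $P,Q\in\Theta$. Suppose that $P^-,Q^+$ are subsolutions and $P^+,Q^-$ are supersolutions, each relative to its own pair. If $[Q^-,Q^+]\subset[P^-,P^+]$ at time $T$, then this inclusion holds on $[0,T]\times\R^n$.
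\end{theorem}

\begin{proof}
Suppose not. For $\lambda>0$ to be chosen, let $\phi=Mt^{-1}e^{-\lambda t}(1+|x|^2)$, where $M>0$ is the least number such that
\begin{equation}\label{M}
P^--Q^-\le\phi,\qquad Q^+-P^+\le\phi\qquad\text{on }(0,T]\times\R^n .
\end{equation}
By linear growth, one of these is an equality at some point, and every such point has $t<T$. At such a point the supersolution lies strictly below the subsolution, hence strictly below $h$. So both differential inequalities hold nearby. By Remark \ref{sym}(i), we may assume that equality is attained in the first inequality of \eqref{M}. With $C$ depending only on the data,
\begin{equation}\label{weight}
\phi_t\le-\lambda\phi,\qquad|\cL^u\phi|+|\cB^u\phi|+|\sigma^\top\phi_x|+\|\cJ^u\phi\|+\sup_e\phi(t,x+\gamma(e))\le C\phi .
\end{equation}

\emph{Step 1. Doubling the variables.} Put $R=P^--\phi$ and $q(t,x)=\alpha't^2+\alpha|x|^2$, with $\alpha,\alpha'\ge1$. The function
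\begin{equation}\label{double}
R(\xi)-Q^-(\xi')-\tfrac12q(\xi-\xi'),\qquad\xi=(t,x),\ \xi'=(t',x'),
\end{equation}
attains a nonnegative maximum. At a maximum point,
\[
0\le\tfrac12q(\xi-\xi')+(Q^--R)(\xi)\le Q^-(\xi)-Q^-(\xi').
\]
Hence $\xi$ stays in a fixed compact subset of $(0,T]\times\R^n$. Maximality in $x'$ shows that $p=\alpha(x-x')$ is bounded by the Lipschitz constant of $Q^-$. Also $t-t'\to0$ as $\alpha'\to\infty$. If we then let $\alpha\to\infty$, both points accumulate only where $R=Q^-$.

We need the theorem on sums in a form that controls the small jumps; compare \cite{JK,BI}. We recall the argument. Let $R^\sharp$ and $Q_\flat$ be the sup-convolution of $R$ and the inf-convolution of $Q^-$ with $\frac32q$. The semiconvex function $R^\sharp(\zeta)-Q_\flat(\zeta')-\frac32q(\zeta-\zeta')$ has the same maximum as \eqref{double}. By Alexandrov's theorem and Jensen's lemma \cite[Appendix]{CIL}, a maximum point is a limit of points of twice differentiability at which the gradient tends to $0$ and the Hessian is bounded above by a quantity tending to $0$.

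Let $\xi_i,\xi'_i$ be the points where the convolutions at these points are attained. Along a subsequence, they converge to a maximum point $(\xi,\xi')$ of \eqref{double}. The derivatives of the convolutions give superjets of $R$ at $\xi_i$ and subjets of $Q^-$ at $\xi_i'$. Their time components have a common limit $a_0$, and their spatial gradients $p_i,p_i'$ tend to $p$. Along a further subsequence, their spatial Hessians tend to matrices $\mathsf X,\mathsf X'$ with
\[
\langle\mathsf Xy,y\rangle-\langle\mathsf X'y',y'\rangle\le3\alpha|y-y'|^2,\qquad y,y'\in\R^n .
\]
The definition of the convolutions also gives the global bounds
\[
\cJ^uR(\xi_i)-\langle p_i,\gamma\rangle\le\tfrac32\alpha|\gamma|^2,\qquad\cJ^uQ^-(\xi'_i)-\langle p'_i,\gamma\rangle\ge-\tfrac32\alpha|\gamma|^2,
\]
with $\gamma$ evaluated at the respective point.

Apply Definition \ref{def} at $\xi_i$ and $\xi_i'$ with a parameter $\delta'<\delta$, and use these bounds on $E_\delta\setminus E_{\delta'}$. Let $\delta'\to0$ and then $i\to\infty$, and subtract the two inequalities. Writing $b',\sigma',\gamma'$ for the coefficients at $\xi'$, we obtain
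\begin{equation}\label{sum}
0\le\phi_t(\xi)+C\phi(\xi)+\sup_{u\in U}\,(T_1+T_2+T_3)+o(1),
\end{equation}
where
\begin{align*}
T_1&=\langle p,b-b'\rangle+\tfrac12\tr\big(\sigma\sigma^\top\mathsf X-\sigma'\sigma'^\top\mathsf X'\big),\\
T_2&=\int_{E^c_\delta}\big(\cJ^uR(\xi)-\cJ^uQ^-(\xi')-\langle p,\gamma-\gamma'\rangle\big)\,\dd\nu,\\
T_3&=f^-\big(\xi,P^-,\sigma^\top(p+\phi_x),\cJ^uP^-,m_P^u,u\big)-f^-\big(\xi',Q^-,\sigma'^\top p,\cJ^uQ^-,m^u_Q,u\big).
\end{align*}
From now on, $o(1)$ refers to the successive limits $\delta\to0$, $\alpha'\to\infty$, $\alpha\to\infty$, and is uniform in $u$. By (H$_1$), $T_1\le o(1)$ and $\alpha\|\gamma-\gamma'\|^2=o(1)$. The function $\pi=\langle p,\gamma-\gamma'\rangle+\frac\alpha2|\gamma-\gamma'|^2$ satisfies $\|\pi\|=o(1)$.

\emph{Step 2. The jump terms.} Maximality in \eqref{double} gives
\[
k:=\cJ^uQ^-(\xi')-\cJ^uR(\xi)+\pi\ge0 .
\]
Let $k_\delta=k\one_{E_\delta^c}$. Then
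\begin{equation}\label{T2}
T_2=-\int_Ek_\delta\,\dd\nu+o(1),\qquad\big\|\cJ^uP^-(\xi)-\big(\cJ^uQ^-(\xi')-k_\delta\big)\big\|\le C\phi(\xi)+o(1).
\end{equation}
The widths of the two intervals are related by the identity
\[
m_Q^u(\xi')+k-m^u_P(\xi)=Q^+(t',x'+\gamma')-P^+(t,x+\gamma)+\phi(t,x+\gamma)+R(\xi)-Q^-(\xi')+\pi .
\]
Now use the \emph{second} inequality in \eqref{M}, together with \eqref{weight} and Remark \ref{sym}(ii). It follows that $m_Q^u+k_\delta-m_P^u$ is at most a constant $C\phi(\xi)+o(1)$ plus a function of $L^2(\nu)$ norm $o(1)$. By \eqref{T2}, \eqref{F2} and \eqref{F3}, with the other variables fixed,
\begin{align*}
f^-(\cJ^uP^-,m_P^u)&\le f^-(\cJ^uQ^--k_\delta,\,m_Q^u+k_\delta)+C\phi(\xi)+o(1)\\
&\le f^-(\cJ^uQ^-,m_Q^u)+\int_Ek_\delta\,\dd\nu+C\phi(\xi)+o(1).
\end{align*}
By Lemma \ref{fprop} and \eqref{weight}, changing the variables $(t,x,y,z)$ costs at most another $C\phi(\xi)+o(1)$. Hence $T_2+T_3\le C\phi(\xi)+o(1)$.

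Inequality \eqref{sum} becomes $0\le(C-\lambda)\phi(\xi)+o(1)$, with $C$ depending only on the data. Since $\phi(\xi)$ stays away from $0$, this is impossible for $\lambda>C$.
\end{proof}

\section{Further properties of the value functions}

\subsection{When the classical principle holds}

By the \emph{scalar HJB equation} we mean the first line of \eqref{HJB} with $f$ in place of $f^-$ and terminal value $\Phi$. For drivers of the form \eqref{lform}, it is the equation considered in \cite{LW}. Suppose it has a continuous solution $W^0$, Lipschitz in $x$, in the sense of Definition \ref{def}. Theorem \ref{comp} with $Q=(W^0,W^0)$ gives $W^-\le W^0\le W^+$. The first inequality can be strict.

\begin{example}\label{ex}
We add a control to the counterexample to comparison in \cite{BBP}. Let $\nu$ be the unit mass at $1$, let $N_r$ be the associated Poisson process, and take
\[
U=[-1,1],\qquad b=\sigma=\gamma=0,\qquad f=u-2v,\qquad\Phi=0,\qquad h=e^{2T}.
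\]
The obstacle is never reached, and the linear BSDE gives
\[
J(t,x;u)=\E\int_t^Te^{2(r-t)}(-1)^{N_r-N_t}u_r\,\dd r .
\]
Therefore $W^\pm(t)=\pm\frac12(e^{2(T-t)}-1)$, and $u_r=-(-1)^{N_{r-}-N_t}$ is optimal. Here $f^\pm=f\pm m$, and \eqref{HJB} reads $-\partial_tW^\pm=\pm(1+W^+-W^-)$. The scalar equation has the solution $W^0=-(T-t)$. This is also the best cost among feedbacks of $(r,X_r)$, since these are deterministic.
\end{example}

The identities $f^\pm=f$ hold for all $m$ exactly under the following condition. It is implied by Condition (C) of \cite{LW}, and it is of the type used for comparison in \cite{GS}.
\begin{description}
\item[(M)] $f(t,x,y,z,v+w,u)+\int_Ew\,\dd\nu\ge f(t,x,y,z,v,u)$ for all arguments and all bounded integrable $w\ge0$.
\end{description}

\begin{theorem}\label{iff}
{\rm(i)} Under {\rm(H$_1$)}, {\rm(H$_2$)} and {\rm(M)}, $W^-$ solves the scalar HJB equation, and
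\begin{equation}\label{cDPP}
W^-(t,x)=\inf_{u\in\cU_t}G^{t,x;u}_{t,s}\big[W^-(s,X_s)\big],\qquad t<s\le T .
\end{equation}

{\rm(ii)} Let $f$ satisfy {\rm(H$_2$)}, be independent of $(x,u)$, and violate {\rm(M)}. Then \eqref{cDPP} fails for some $b,\sigma,\gamma,h,\Phi$ satisfying {\rm(H$_1$)} and {\rm(H$_2$)}, with $n=2$, $U=[0,1]$ and a possibly larger $K$.
\end{theorem}

\begin{proof}
(i) The system decouples, so the first claim is Theorem \ref{main}. The right-hand side $\widetilde W$ of \eqref{cDPP} is the minimal cost for the horizon $s$ and the terminal function $W^-(s,\cdot)$. Hence it solves the same equation on $[0,s]$. By Theorem \ref{DPP}, $\widetilde W\le W^+$. Theorem \ref{comp}, applied on $[0,s]$ to $(\widetilde W,W^+)$ and $(W^-,W^+)$ in both orders, gives $\widetilde W=W^-$.

(ii) By continuity and truncation, there are $t<T$, $y$, $z$, and bounded functions $v$ and $w\ge0$ vanishing near $e=0$, such that
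\[
a:=f(t,y,z,v+w)+\int_Ew\,\dd\nu-f(t,y,z,v)<0 .
\]
Let $t<s<s+\eps<T$, and let $\mu\ge0$ be a continuous function supported in $[s,s+\eps]$ with integral $1$. Consider
\[
\dd X^1_r=\big(\mu(r)u_rX_r^2-f(r,X^1_r,z,v)\big)\dd r+z\,\dd B_r+\int_Ev\,\tilde N(\dd r,\dd e),\qquad\dd X^2_r=\int_Ew\,N(\dd r,\dd e),
\]
with $\Phi(x)=x_1$. The moment bounds for $X$ do not depend on $\eps$. Take $h=C_0(1+|x|)$, with $C_0$ so large that none of the equations below reaches the obstacle.

For every control, $Y=X^1$ on $[s+\eps,T]$. Comparing $Y$ on $[s,s+\eps]$ with the martingale $\E_rX^1_{s+\eps}$, we find
\[
\Big|J(s,x;u)-x_1-x_2\,\E\int_s^{s+\eps}\mu(r)u_r\,\dd r\Big|\le C\sqrt\eps\,(1+|x|).
\]
For $x_2\ge0$, it follows that $W^-(s,x)$ and $W^+(s,x)$ equal $x_1$ and $x_1+x_2$, up to the same error.

Start from $x=(y,0)$ at time $t$. On $[t,s]$, the state does not depend on $u$ or $\eps$, and $G_{t,s}[X_s^1]=y$. Formula \eqref{lin} with $Y'=X^1+X^2$ gives
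\[
G_{t,s}[X^1_s+X^2_s]=y+a(s-t)+o(s-t).
\]
Fix $s$ such that this is less than $y$. For small $\eps$, Theorem \ref{DPP} and Lemma \ref{stab} yield
\[
W^-(t,x)\le G_{t,s}[W^+(s,X_s)]<G_{t,s}[W^-(s,X_s)].\qedhere
\]
\end{proof}

\subsection{Controls with one bit of memory}

Example \ref{ex} shows that state feedback need not approach the value. One additional bit always suffices.

\begin{theorem}\label{bit}
Assume {\rm(H$_1$)} and {\rm(H$_2$)}, and let $t<T$, $x\in\R^n$, $\eps>0$. There are a grid $t=t_0<\dots<t_L=T$, Borel maps $a_i:\R^n\times\{-,+\}\to U$, and jointly measurable random maps $\Upsilon_i:\R^n\times\{-,+\}\to\{-,+\}$, with $\Upsilon_i$ depending only on the noise in $(t_i,t_{i+1}]$, such that the control
\[
u_r=a_i(X_{t_i},\iota_i)\ \text{ on }(t_i,t_{i+1}],\qquad\iota_0=-,\qquad\iota_{i+1}=\Upsilon_i(X_{t_i},\iota_i),
\]
satisfies $J(t,x;u)\le W^-(t,x)+\eps$.
\end{theorem}

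\begin{proof}
For a grid, let $\widehat W^\pm(t_i,\cdot)$ be the extreme costs over the controls in $\cU_{t_i}$ that are chosen at grid times and held until the next one. Step controls are dense for convergence in measure, so some grid satisfies $\widehat W^-(t,x)\le W^-(t,x)+\eps/2$. The functions $\widehat W^\pm$ are Lipschitz in $x$ and lie between $W^-$ and $W^+$. The proofs of \eqref{between} and Theorem \ref{DPP} apply to them between grid times, since this class of controls is closed under the concatenations used there. On the first step, such a control is a deterministic element of $U$.

Partition $\R^n$ into countably many Borel sets of diameter at most $\eps'$. For each $i$, each cell and each sign, choose an action and a random sign that are $\eps'$-optimal in the one-step DPP for $\widehat W^\pm$ at one point of the cell. These choices define $a_i$ and $\Upsilon_i$. By Lemma \ref{stab}, the errors $e_i=\|Y_{t_i}-\widehat W^{\iota_i}(t_i,X_{t_i})\|_{L^\infty}$ satisfy $e_L=0$ and $e_i\le C(e_{i+1}+\eps')$. Thus $e_0\le\eps/2$ for small $\eps'$.
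\end{proof}

\section{Stochastic verification theorem}

We first describe the extremizers in \eqref{fpm}. They live on sets of measure at most $K^2$, even when $\nu(E)=\infty$.

\begin{proposition}\label{thr}
{\rm(i)} If $w$ attains one of the extrema in \eqref{fpm}, then $\nu(w>0)\le K^2$.

{\rm(ii)} Let $f$ have the form \eqref{lform}, with $f_0$ being $K_0$-Lipschitz in its fifth variable, and suppose $\nu(l=c)=0$ for all $c\ne0$. Then each extremum is attained at $w=m\one_{\{\theta l>1\}}$ for some number $\theta\in[-K_0,K_0]$.
\end{proposition}

\begin{proof}
(i) Comparing $w$ with $w-w\wedge\eps$ gives
\[
\int_Ew\wedge\eps\,\dd\nu\le K\|w\wedge\eps\|\le K\Big(\eps\int_Ew\wedge\eps\,\dd\nu\Big)^{1/2}.
\]
Hence $\eps^{-1}\int_Ew\wedge\eps\,\dd\nu\le K^2$, and we let $\eps\to0$.

(ii) In both cases we minimize $\int w\,\dd\nu$ plus a $K_0$-Lipschitz function of $\int lw\,\dd\nu$. Setting $w=0$ on $\{K_0|l|\le1\}$ does not increase this quantity, and the remaining set has finite measure. Put $w_\theta=m\one_{\{\theta l>1\}}$. The integrals $\int w_\theta\,\dd\nu$ and $\int lw_\theta\,\dd\nu$ are continuous in $\theta\in[-K_0,K_0]$, and $\int lw\,\dd\nu$ lies between the values of the second one at the endpoints. Choose $\theta$ with $\int lw_\theta\,\dd\nu=\int lw\,\dd\nu$. Then
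\[
\int_E(w-w_\theta)\,\dd\nu=\int_E(1-\theta l)(w-w_\theta)\,\dd\nu\ge0 .
\]
So it suffices to minimize a continuous function of $\theta$ on a compact interval.
\end{proof}

\begin{theorem}\label{ver}
Assume {\rm(H$_1$)} and {\rm(H$_2$)}. Let $P\in\Theta$, with $P^\pm\in C^{1,2}([0,T]\times\R^n)$, be a classical solution of \eqref{HJB}.

{\rm(i)} $P^\pm=W^\pm$.

{\rm(ii)} Suppose the extrema over $u$ and $w$ in $\inf_u\HH^-[P]$ and $\sup_u\HH^+[P]$ are attained at
\[
u=\mathbf u^\pm(r,x),\qquad w^\pm=m_P^u\one_{\Lambda^\pm(r,x)},
\]
with Borel maps $\mathbf u^\pm$ and jointly Borel sets $\Lambda^\pm(r,x)\subset E$. Let $(X,\iota)$ be an $\mathbb F^t$-adapted c\`adl\`ag process in $\R^n\times\{-,+\}$, starting from $(x,-)$. Assume that $X$ solves \eqref{state} with $\bar u_r=\mathbf u^{\iota_{r-}}(r,X_{r-})$, and that $\iota$ changes sign exactly at the atoms $(r,e)$ of $N$ with $e\in\Lambda^{\iota_{r-}}(r,X_{r-})$. Then $\bar u$ is optimal for Problem {\rm(P)$_{t,x}$}, and $Y^{t,x;\bar u}_r=W^{\iota_r}(r,X_r)$.
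\end{theorem}

\begin{proof}
At a local maximum of $P^\pm-\varphi$, the first derivatives agree and $\HH_\delta^\pm[P,\varphi]\ge\HH^\pm[P]$ for small $\delta$. At a local minimum the inequality is reversed. So $P$ is a viscosity solution, and (i) follows from Theorem \ref{main}.

For (ii), apply It\^o's formula to $Y_r=P^{\iota_r}(r,X_r)$. While $\iota_{r-}=\pm$, its martingale integrands are $Z=\sigma^\top P_x^\pm$ and $V=\cJ^{\bar u}P^\pm\mp w^\pm$. Its drift is
\[
\partial_tP^\pm+\cL^{\bar u}P^\pm+\cB^{\bar u}P^\pm\mp\int_Ew^\pm\,\dd\nu=\partial_tP^\pm+\HH^\pm[P](r,X,\bar u)-f(r,X,Y,Z,V,\bar u).
\]
Define $\dd A_r=\big(\partial_tP^{\iota_r}(r,X_r)+\HH^{\iota_r}[P](r,X_r,\bar u_r)\big)\dd r$. By \eqref{HJB}, $Y\le h(\cdot,X)$, the process $A$ is non-decreasing, and it grows only when $Y=h(\cdot,X)$.

The Lipschitz property of $P$ and Proposition \ref{thr}(i) give $|Y|+|Z|+\|V\|\le C(1+|X|)$ almost everywhere. The equation for $Y$ then shows that $A_T\in L^2$. Since $Y_T=\Phi(X_T)$, the quadruple $(Y,Z,V,A)$ is the solution of the RBSDE for $\bar u$. Consequently $J(t,x;\bar u)=P^-(t,x)=W^-(t,x)$.
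\end{proof}

In the setting of Proposition \ref{thr}(ii), the switching sets can be taken of the form $\{e:\theta^\pm(r,x)\,l(e)>1\}$. The control of Theorem \ref{ver} then exchanges minimization and maximization whenever the weight $l(e)$ of a jump passes a threshold.

\end{document}
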